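\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\pra}{\operatorname{pr}_{\mathrm a}}
\newcommand{\Ea}{E_{\mathrm a}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tauhaj}{\hat\tau_{\mathrm{haj}}}
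\newcommand{\tauht}{\hat\tau_{\mathrm{ht}}}

\begin{document}

\title{\bf Monotonicity of precision in cluster rerandomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cluster-randomized experiments are often rerandomized until a weighted Euclidean distance between the covariate means falls below a threshold. A stricter rule is presumed to give a more precise estimator. We ask whether this is true when the weights are unrelated to the outcome. For every quadratic balance criterion, we prove that lowering the threshold makes the asymptotic distribution of the estimator more concentrated on every symmetric convex set. The proof rests on a new inequality: for a centered normal vector, the conditional probability of a symmetric convex set given a centered ellipsoid cannot decrease when the ellipsoid is scaled down. This strengthens Harg\'e's case of the Gaussian correlation inequality. It implies that smaller candidate sets improve constrained randomization, that an overstated threshold leaves confidence intervals valid, and that reporting the realized imbalance as the threshold causes undercoverage. We also give conditions under which raising the weights helps. Other ways of tightening can do harm. Raising a weight can increase the variance when the covariates are correlated. For the intersection of two ellipsoids, a slightly smaller threshold can destroy nearly the whole gain from rerandomization.

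\vspace{12pt}
\noindent{\bf Key words}: cluster randomization; constrained randomization; Gaussian correlation inequality; peakedness; weighted Euclidean distance
\end{abstract}

\section{Introduction}\label{sec:intro}

Trials that assign treatments to clinics, schools or villages often restrict the randomization to assignments with good covariate balance \citep{raab2001,moulton2004,li2016}. This practice is called constrained randomization or rerandomization \citep{morgan2012}. \citet{lu2023} developed its design-based theory for cluster experiments. Their theory covers arbitrary quadratic measures of imbalance, including the weighted Euclidean distances that trialists commonly use. They showed that every such scheme makes the estimator more concentrated than unrestricted randomization does, and they derived the optimal weights for small acceptance rates. \citet{schindl2024} and \citet{liu2025} further studied the choice of the quadratic form at a given acceptance rate.

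These results do not compare a scheme with a stricter version of itself. If the designer lowers the threshold or raises a weight, can the estimator become less precise for some outcome? For the Mahalanobis distance, \citet{li2018} showed that a smaller threshold shortens all symmetric quantile ranges. That case is special, because the length and the direction of the standardized imbalance are independent. With other weights, lowering the threshold also changes the directions in which the remaining imbalance tends to point. The variance is still monotone, by moment inequalities for truncated normal vectors \citep{palombi2012,mukerjee2015}. However, the asymptotic distributions are not normal and their shape changes with the threshold, so variances do not determine interval lengths or coverage. To our knowledge, the distributions themselves have not been compared.

We show that lowering the threshold never hurts asymptotically. This holds for any weights, any correlations among the covariates and any number of outcomes, with or without regression adjustment. It follows from a conditional form of the Gaussian correlation inequality, which we state in Section~\ref{sec:threshold}. Section~\ref{sec:weights} treats changes in the weights, and Section~\ref{sec:ci} gives consequences for confidence intervals. Section~\ref{sec:counter} shows that a smaller acceptance region does not by itself guarantee better precision, even if both regions are ellipsoids or are dilates of one symmetric convex body.

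We use the following notation. For a symmetric matrix, $A\ge0$ and $A>0$ mean positive semidefinite and positive definite. The Euclidean norm is $|\cdot|$, and $\phi$ and $\Phi$ are the standard normal density and distribution function. A set $\cC$ is symmetric if $\cC=-\cC$, and all sets are Borel. The symbols $\pra$ and $\Ea$ denote probability and expectation under an asymptotic distribution. Proofs are in the appendix.

\section{Notation and review for cluster rerandomization}\label{sec:review}

We follow the framework of \citet{su2021} and \citet{lu2023}. There are $M$ clusters, of sizes $n_1,\ldots,n_M$ with total $N$. A simple random sample of $M_1$ clusters receives the treatment, $Z_i$ indicates whether cluster $i$ is in this sample, and $M_0=M-M_1$. Unit $j$ of cluster $i$ has fixed potential outcomes $Y_{ij}(1),Y_{ij}(0)\in\R^p$ and observed outcome $Y_{ij}=Y_{ij}(Z_i)$. The estimand is $\tau=N^{-1}\sum_{i,j}\{Y_{ij}(1)-Y_{ij}(0)\}$. With $\tilde Y_{i\cdot}=(M/N)\sum_jY_{ij}$, the Hajek and Horvitz--Thompson estimators are
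\[
\tauhaj=\frac{\sum_{i,j}Z_iY_{ij}}{\sum_iZ_in_i}-\frac{\sum_{i,j}(1-Z_i)Y_{ij}}{\sum_i(1-Z_i)n_i},\qquad
\tauht=\frac{\sum_iZ_i\tilde Y_{i\cdot}}{M_1}-\frac{\sum_i(1-Z_i)\tilde Y_{i\cdot}}{M_0}.
\]
Given centered individual-level covariates $x_{ij}$, let $\tauhaj^{\mathrm{adj}}$ be the coefficient of $Z_i$ in the regression of $Y_{ij}$ on $(1,Z_i,x_{ij},Z_ix_{ij})$. Given centered cluster-level covariates $c_i$, let $\tauht^{\mathrm{adj}}$ be the coefficient of $Z_i$ in the regression of $\tilde Y_{i\cdot}$ on $(1,Z_i,c_i,Z_ic_i)$. We write $\hat\tau$ for any of these four estimators.

The covariate imbalance $\hat d\in\R^K$ is either the Hajek contrast of the $x_{ij}$ or the Horvitz--Thompson contrast of the $c_i$. For a nonzero $A\ge0$ and a threshold $a>0$, cluster rerandomization conditions on the event
\[
\cD(A,a)=\{\hat Q\le a\},\qquad \hat Q=M\hat d^{\T}A\hat d .
\]
A diagonal $A$ gives a weighted Euclidean distance, and $a=\infty$ gives unrestricted cluster randomization. We hold $K$, $p$, $A$ and $a$ fixed as $M\to\infty$, and use only the following property of the experiment.

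\begin{condition}\label{cond:clt}
Under unrestricted cluster randomization, $M^{1/2}(\hat\tau-\tau,\hat d)$ converges in distribution to a centered normal vector $(T,D)$ with $V=\cov(D)>0$.
\end{condition}

For $p=1$, \citet[][Proposition 1 and appendix]{lu2023} verified Condition~\ref{cond:clt} under moment conditions for each of the four estimators, paired with the imbalance of the same type. They linearized the estimators and applied the vector central limit theorem of \citet{li2017}. The same argument covers several outcomes when their cross-covariances also converge.

Let $Q=D^{\T}AD$ and $F(a)=\pr(Q\le a)$, so that $F(a)$ is the asymptotic acceptance rate. Since $F$ is continuous and positive, Condition~\ref{cond:clt} implies that the law of $M^{1/2}(\hat\tau-\tau)$ given $\cD(A,a)$ converges to the law of $T$ given $Q\le a$. Write $V^{1/2}AV^{1/2}=P\diag(\lambda_1,\ldots,\lambda_K)P^{\T}$ with $P$ orthogonal. Then $\eta=P^{\T}V^{-1/2}D$ is standard normal, and
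\begin{equation}\label{eq:rep}
Q=\sum_{k=1}^K\lambda_k\eta_k^2,\qquad T=\xi+B\eta,
\end{equation}
where $B$ is a constant matrix and $\xi$ is a centered normal vector independent of $\eta$. The Mahalanobis distance has equal $\lambda_k$. For $p=1$, let $R^2=\var(B\eta)/\var(T)$ be the squared multiple correlation.

Following \citet{li2020}, we compare designs by peakedness. We say that $\hat\tau$ is \emph{more peaked} under a design $\cD$ than under a design $\cD'$ if
\[
\pra\{M^{1/2}(\hat\tau-\tau)\in\cC\mid\cD\}\ \ge\ \pra\{M^{1/2}(\hat\tau-\tau)\in\cC\mid\cD'\}
\]
for every symmetric convex $\cC\subset\R^p$. This orders the covariance matrices, the symmetric quantile ranges of all linear combinations, and the coverage of all simultaneous intervals and ellipsoids of fixed size centered at $\hat\tau$.

\section{Cluster rerandomization with a smaller threshold}\label{sec:threshold}

\subsection{A conditional Gaussian correlation inequality}

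Theorem~\ref{thm:gauss} below is the basis of our results.

\begin{theorem}\label{thm:gauss}
Let $W$ be a centered normal vector in $\R^n$, let $A\ge0$ be an $n\times n$ matrix, and let $\cC\subset\R^n$ be symmetric and convex. Then
\[
\pr(W\in\cC\mid W^{\T}AW\le a)\ \ge\ \pr(W\in\cC\mid W^{\T}AW\le a')\qquad(0<a<a'\le\infty).
\]
\end{theorem}

The case $a'=\infty$ is the theorem of \citet{harge1999}, which our proof does not use. The case in which $A$ has rank one is the refined \v{S}id\'ak--Khatri inequality of \citet{assouline2024}. \citet{royen2014} extended Harg\'e's theorem from ellipsoids to all symmetric convex sets. Proposition~\ref{prop:convex} in Section~\ref{sec:counter} shows that Theorem~\ref{thm:gauss} has no such extension.

For finite $a'$ and general $A$, the closest result we know is that of \citet{milman2026}. They proved that $\gamma(\cC_1)\gamma(\cC_2)\le\gamma(\cC_1\cap\cC_2)\gamma(\cC_1+\cC_2)$ for a centered Gaussian measure $\gamma$ and symmetric convex sets $\cC_1$ and $\cC_2$. Take $\cC_1$ to be the smaller ellipsoid and $\cC_2$ to be the intersection of $\cC$ with the larger one. This gives the inequality of Theorem~\ref{thm:gauss} with its right-hand side multiplied by
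\[
\pr(W^{\T}AW\le a')\big/\pr\{W^{\T}AW\le(\sqrt a+\sqrt{a'})^2\}.
\]
In the nondegenerate case, this factor is about $2^{-n}$ when the two thresholds are small and close to each other. Theorem~\ref{thm:gauss} removes it.

\begin{remark}\label{rem:shell}
For the Mahalanobis distance, $\pr(T\in\cC\mid Q=a)$ is itself nonincreasing in $a$, and averaging gives the conclusion. This argument fails for unequal weights. If $Q=\eta_1^2+\eta_2^2/2$, the density of $\eta_2$ given $Q=a$ is proportional to $e^{-y^2/4}\{1-y^2/(2a)\}^{-1/2}$ on $y^2<2a$. With $Y\sim\mathcal N(0,2)$, it follows that as $a\to\infty$,
\[
\pr(|\eta_2|\le1\mid Q=a)=\pr(|Y|\le1)+(4a)^{-1}\cov\{1(|Y|\le1),Y^2\}+O(a^{-2}).
\]
The covariance is negative, so this probability approaches its limit from below.
\end{remark}

The proof of Theorem~\ref{thm:gauss} has two steps. First, on each surface $Q=q$, an infinitesimal contraction of the coordinates with the $j$ largest weights cannot reduce the mean of an even log-concave function. Second, an integration by parts writes the derivative in $a$ as a positive combination of these contractions plus a term that Gronwall's inequality controls.

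\subsection{Asymptotic distributions}

Theorem~\ref{thm:threshold} below states the consequence for cluster rerandomization, together with a condition for strict improvement.

\begin{theorem}\label{thm:threshold}
Assume Condition~\ref{cond:clt}.
\begin{itemize}
\item[(i)] For $0<a<a'\le\infty$, $\hat\tau$ is more peaked under $\cD(A,a)$ than under $\cD(A,a')$.
\item[(ii)] If $p=1$, $A>0$ and $0<R^2<1$, then for every $t>0$, $\pra\{M^{1/2}|\hat\tau-\tau|\le t\mid\cD(A,a)\}$ has a strictly negative derivative in $a$ on $(0,\infty)$.
\end{itemize}
\end{theorem}

For $p=1$ and $a'=\infty$, Theorem~\ref{thm:threshold}(i) follows from Proposition 2 of \citet{lu2023}. For $p=1$ and $A=V^{-1}$, it is due to \citet{li2018}. Theorem~\ref{thm:threshold} assumes no relation between $A$ and the outcomes. Thus, if the weights were chosen for a primary outcome, or were chosen badly, a smaller threshold still harms no outcome.

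The threshold can matter even after regression adjustment. When the analysis uses the design covariates, \citet{lu2023} showed that $R^2=0$ for $\tauht^{\mathrm{adj}}$, whereas $R^2$ can be positive for $\tauhaj^{\mathrm{adj}}$. Whenever $0<R^2<1$ and $A>0$, each reduction of the threshold strictly shortens all symmetric quantile ranges of $\tauhaj^{\mathrm{adj}}$.

\begin{remark}\label{rem:finite}
With few clusters and a tiny threshold, few assignments remain and the asymptotic comparison may fail. Let $\Delta_M$ be the largest difference between the probabilities that $M^{1/2}(\hat\tau-\tau,\hat d)$ and $(T,D)$ assign to a convex set, under unrestricted randomization. If $\cD(A,a)$ is nonempty, the exact and asymptotic conditional probabilities of $\cC$ differ by at most $2\Delta_M/F(a)$. Lowering the threshold to $a$ therefore reduces the exact probability of any symmetric convex set by at most $4\Delta_M/F(a)$.
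\end{remark}

\subsection{Candidate sets}

In many cluster trials, the designer does not fix a threshold. Instead, the designer draws $L$ independent assignments, keeps the $m$ with the smallest $\hat Q$ as a candidate set, and selects one candidate uniformly at random. Call this design $\mathcal S(A,m,L)$. \citet{li2016} examined the size of the candidate set by simulation. Corollary~\ref{cor:candidate} below gives the asymptotic comparison for fixed $m$ and $L$.

\begin{corollary}\label{cor:candidate}
Assume Condition~\ref{cond:clt}. If $1\le m\le m'<L'\le L$, then $\hat\tau$ is more peaked under $\mathcal S(A,m,L)$ than under $\mathcal S(A,m',L')$.
\end{corollary}

For $m=m'=1$, Corollary~\ref{cor:candidate} extends the monotonicity that \citet{wang2023} found for best-choice rerandomization with the Mahalanobis distance.

\section{Cluster rerandomization with larger weights}\label{sec:weights}

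Lowering the threshold amounts to raising all weights in proportion. We now allow unequal increases, from $A$ to $A'$, at a fixed finite threshold. We assume that $V^{1/2}AV^{1/2}$ and $V^{1/2}A'V^{1/2}$ commute, and let $\lambda_k$ and $\lambda_k'$ be their eigenvalues along a common orthonormal basis. The main case is that of weighted Euclidean distances with orthogonalized covariates. There $\lambda_k=A_{kk}V_{kk}$ is the weight of the $k$th standardized covariate.

\begin{theorem}\label{thm:weights}
Assume Condition~\ref{cond:clt}, and let $A,A'>0$ be as above with $\lambda_k'\ge\lambda_k$ for all $k$.
\begin{itemize}
\item[(i)] For every convex loss $\rho:\R^p\to[0,\infty)$,
\[
\Ea[\rho\{M^{1/2}(\hat\tau-\tau)\}\mid\cD(A',a)]\ \le\ \Ea[\rho\{M^{1/2}(\hat\tau-\tau)\}\mid\cD(A,a)].
\]
\item[(ii)] If the indices can be arranged so that
\begin{equation}\label{eq:order}
\lambda_1\ge\cdots\ge\lambda_K,\qquad\lambda_1'/\lambda_1\ge\cdots\ge\lambda_K'/\lambda_K,
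\end{equation}
then $\hat\tau$ is more peaked under $\cD(A',a)$ than under $\cD(A,a)$.
\end{itemize}
\end{theorem}

For squared error loss, Theorem~\ref{thm:weights}(i) follows from \citet[][Proposition 3.1]{palombi2012} and \citet{mukerjee2015}. The general case reduces to functions that are monotone in each $|\eta_k|$, and is related to the negative association theorem of \citet{pilipczuk2008}. Part (ii) concerns arbitrary symmetric convex sets. It says that one may safely raise the weights if the heavily weighted covariates receive the larger proportional increases. Example~\ref{ex:order} shows that \eqref{eq:order} cannot be dropped, although we do not claim that it is necessary for every pair of designs.

The Mahalanobis distance has equal eigenvalues, so both commutativity and \eqref{eq:order} hold automatically when it is the looser rule. This gives Corollary~\ref{cor:mahalanobis} below, which needs no orthogonalization.

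\begin{corollary}\label{cor:mahalanobis}
Assume Condition~\ref{cond:clt} and $A>0$. Let $\lambda_{\min}$ be the smallest eigenvalue of $V^{1/2}AV^{1/2}$. Then $\hat\tau$ is more peaked under $\cD(A,a)$ than under the Mahalanobis scheme $\cD(V^{-1},a/\lambda_{\min})$.
\end{corollary}

\section{Rerandomization and confidence intervals}\label{sec:ci}

Intervals that account for rerandomization depend on the threshold, which the analyst may not know exactly. The analyst may have only a bound on it. The analyst may also be tempted to use the realized imbalance $\hat Q$, which is the smallest threshold compatible with the observed assignment.

Let $p=1$ and $0<\varsigma<1$. Let $r(a)$ be the $1-\varsigma$ quantile of $|T|$ given $Q\le a$, with $r(0)=\lim_{a\downarrow0}r(a)$. To isolate the role of the threshold, we treat the covariance matrix of $(T,D)$ as known. A reported threshold $a^*$ then leads to the interval
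\[
I(a^*)=[\hat\tau-M^{-1/2}r(a^*),\ \hat\tau+M^{-1/2}r(a^*)].
\]

\begin{theorem}\label{thm:ci}
Assume Condition~\ref{cond:clt} with $p=1$, $A>0$ and $0<R^2<1$. Suppose that the design is $\cD(A,a)$ with $0<a\le\infty$.
\begin{itemize}
\item[(i)] For a fixed $a^*$, the limiting coverage of $I(a^*)$ is greater than $1-\varsigma$ if $a^*>a$, and less than $1-\varsigma$ if $a^*<a$.
\item[(ii)] The limiting coverage of $I(\hat Q)$ is strictly less than $1-\varsigma$.
\end{itemize}
\end{theorem}

\begin{remark}
The improved intervals in the appendix of \citet{lu2023} replace the unknown covariances by estimates that do not involve the threshold. Theorem~\ref{thm:gauss} applies equally to the estimated normal law, so those intervals can only widen as $a^*$ increases. They therefore remain valid when the threshold is overstated. Their variance estimators can be conservative, which may mask the undercoverage in Theorem~\ref{thm:ci}.
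\end{remark}

\section{Counterexamples}\label{sec:counter}

We state the examples in terms of $(T,D)$. Each arises from a sequence of cluster experiments. Take equal cluster sizes and no treatment effect, and let the $(\tilde Y_{i\cdot},c_i)$ be a centered realization of independent normal vectors with a suitable covariance matrix. For simplicity $T$ is a linear function of $D$. Adding a small independent normal error to $T$ preserves the strict inequalities.

\subsection{Raising a weight}

Example~\ref{ex:corr} shows that Theorem~\ref{thm:weights}(i) fails without commutativity, even for the variance.

\begin{example}\label{ex:corr}
Let $\zeta=(\zeta_1,\zeta_2)^{\T}$ be standard normal, $D=(\zeta_1,\zeta_1+\zeta_2)^{\T}$ and $T=\zeta_1-\zeta_2$. Take $A=\diag(1,w)$ and $a=1$. Given $\zeta_2=y$, the accepted values of $\zeta_1$ form an interval with center $-wy/(1+w)$ and half-length $(1+w-wy^2)_+^{1/2}/(1+w)$. As $w\downarrow0$, its endpoints are $1-w(1+y)^2/2+o(w)$ and $-1+w(1-y)^2/2+o(w)$. Its symmetric difference with $[-1,1]$ has length at most a constant times $w(1+y^2)$. By dominated convergence, for any even polynomial $h$,
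\[
\frac{\mathrm d}{\mathrm dw}E\{h(\zeta)1(Q\le1)\}\Big|_{w=0+}=-\phi(1)E\{h(1,\zeta_2)(1+\zeta_2)^2\}.
\]
This equals $-2\phi(1)$ for both $h=1$ and $h=(\zeta_1-\zeta_2)^2$. At $w=0$, we have $\var(T\mid Q\le1)=1+v$, where $v=1-2\phi(1)/\{2\Phi(1)-1\}\approx0.29$. Hence
\[
\frac{\mathrm d}{\mathrm dw}\var(T\mid Q\le1)\Big|_{w=0+}=v(1-v)>0 .
\]
By continuity, there are weights $0<w<w'$ for which the stricter design has the larger variance.
\end{example}

Example~\ref{ex:order} shows that Theorem~\ref{thm:weights}(ii) fails without \eqref{eq:order}.

\begin{example}\label{ex:order}
Let $D$ be standard normal in $\R^2$, $A=\diag(c^{-2},w)$, $a=1$ and $T=bD_1/c-D_2$, with $b=1.6$. Given $Q\le1$, the density of $(D_1/c,D_2)$ is proportional to $\phi(cu)\phi(y)1(u^2+wy^2\le1)$. The conditional density of $T$ is continuous at zero, and as $c\to0$ its value there tends to
\[
\pi(w)=\frac{2\Phi\{b(1+wb^2)^{-1/2}\}-1}{2b\,E\{(1-wD_2^2)_+^{1/2}\}}.
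\]
The function $\pi$ is continuous on $[0,\infty)$. Since $\phi(1.6)\approx0.11092$ and $\Phi(1.6)\approx0.94520$,
\[
(\log\pi)'(0+)=\frac12-\frac{b^3\phi(b)}{2\Phi(b)-1}\approx-0.010<0 .
\]
Thus $\pi(w')<\pi(w)$ for some $0<w<w'$. For small $c$ and then small $t$, raising the smaller weight from $w$ to $w'$ reduces $\pr(|T|\le t\mid Q\le1)$.
\end{example}

\subsection{Lowering the threshold of a nonquadratic criterion}

By the theorem of \citet{royen2014}, every symmetric convex acceptance region is at least as good as no rerandomization; see \citet{zhao2024}. Proposition~\ref{prop:convex} below shows that scaling such a region down can nevertheless undo almost all of the gain.

\begin{proposition}\label{prop:convex}
For every $0<\delta<1/2$, there exist a dimension $K$ and two weighted sums of squares $Q_1$ and $Q_2$ of the coordinates of $D\sim\mathcal N(0,I_K)$, with nonnegative weights, such that $T=D_1$ satisfies
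\[
\var\{T\mid\max(Q_1,Q_2)\le1+\delta\}<\delta,\qquad\var\{T\mid\max(Q_1,Q_2)\le1-\delta\}>1-\delta .
\]
\end{proposition}

In the construction, $Q_1$ and $Q_2$ share many covariates. Once the constraint on $Q_2$ binds, it forces the shared covariates into almost exact balance. They then contribute nearly nothing to $Q_1$, which leaves room for a large imbalance in $D_1$. The construction uses a large $K$ and very small acceptance rates, so it does not indicate the size of the effect in a typical trial.

The same failure occurs for the caliper rule $\max_k|D_k|\le a^{1/2}$ with correlated covariates. To see this, call the standard normal vector in Proposition~\ref{prop:convex} $\zeta$, and keep $T=\zeta_1$. The norm $\max(Q_1,Q_2)^{1/2}$ is a pointwise limit of norms $\max_{k\le n}|u_k^{\T}\zeta|$. Take $D_k=u_k^{\T}\zeta+\sigma\epsilon_k$ with independent standard normal $\epsilon_k$. By dominated convergence, both inequalities persist for large $n$ and then small $\sigma>0$.

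\appendix

\section{Proofs}

\subsection{Some preliminary results on truncated normal vectors}\label{sec:prelim}

The only nonelementary result that we use is the theorem of \citet{prekopa1973}: if $h(u,v)\ge0$ is log-concave in $(u,v)$, then $\int h(u,v)\dd v$ is log-concave in $u$. Let $\cF$ denote the class of nonnegative, even, log-concave and twice continuously differentiable functions on a Euclidean space. This class is closed under composition with linear maps.

Fix $\lambda_1,\ldots,\lambda_K>0$, and put $X_k=\lambda_k^{1/2}\eta_k$ and $\kappa_k=(2\lambda_k)^{-1}$. Then $Q=|X|^2$, and $X$ has density
\[
g(x)=g(0)\exp\Big(-\sum_{k=1}^K\kappa_kx_k^2\Big).
\]
For a continuous function $h$ and $q>0$, define
\[
\langle h\rangle(q)=\frac1{2q^{1/2}}\int_{|x|^2=q}h(x)g(x)\dd S(x),
\]
where $S$ is surface measure, or counting measure if $K=1$. This function of $q$ is continuous on $(0,\infty)$. By polar coordinates,
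\[
E\{h(X)1(Q\le a)\}=\int_0^a\langle h\rangle(q)\dd q .
\]
In particular, $F'=\langle1\rangle$.

Lemma~\ref{lem:anderson} below is an infinitesimal form of the inequality of \citet{anderson1955}.

\begin{lemma}\label{lem:anderson}
Let $f\in\cF$ be a function of $(t,z)\in\R\times\R^n$. Let $\psi$ be bounded, even and log-concave on $\{|z|^2<q\}$, and put $t_z=(q-|z|^2)^{1/2}$. Then
\[
\int_{|z|^2<q}\{(\partial_tf)(t_z,z)-(\partial_tf)(-t_z,z)\}\psi(z)\dd z\le0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:anderson}]
Define $\Theta(s)=\iint f(t+s,z)\psi(z)1(t^2+|z|^2<q)\dd t\dd z$. The substitution $(t,z)\mapsto(-t,-z)$ shows that $\Theta$ is even, and Pr\'ekopa's theorem shows that it is log-concave. Hence $\Theta$ attains its maximum at zero, and $\Theta''(0)\le0$. Differentiating twice under the integral and then integrating over $-t_z<t<t_z$ shows that $\Theta''(0)$ is the stated integral.
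\end{proof}

Lemma~\ref{lem:shell} below is the main step. For equal $\lambda_k$, it holds without any ordering and is the infinitesimal form of the inequality of \citet{fefferman1972} for the uniform distribution on a sphere.

\begin{lemma}\label{lem:shell}
Let $\lambda_1\ge\cdots\ge\lambda_K$, $c_1\ge\cdots\ge c_K\ge0$ and $f\in\cF$. Then for every $q>0$,
\[
\sum_{k=1}^Kc_k\langle x_k\partial_kf\rangle(q)\ \le\ c_K\langle x^{\T}\nabla f\rangle(q)\ \le\ 0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:shell}]
Let $s_j=\sum_{k\le j}\langle x_k\partial_kf\rangle(q)$. The left-hand side equals $c_Ks_K+\sum_{j<K}(c_j-c_{j+1})s_j$, so it suffices to prove that $s_j\le0$ for each $j$. An even log-concave function is nonincreasing along rays from the origin. Thus $x^{\T}\nabla f\le0$, and $s_K\le0$.

Let $j<K$. Up to a null set, the sphere $|x|^2=q$ consists of the points $x=(t_z\omega,z)$, where $\omega$ is a unit vector in $\R^j$, $z=(x_{j+1},\ldots,x_K)$ satisfies $|z|^2<q$, and $t_z=(q-|z|^2)^{1/2}$. The surface element is $q^{1/2}t_z^{j-2}\dd z\dd\omega$, where $\mathrm d\omega$ is counting measure on $\{-1,1\}$ if $j=1$.

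Put $f_\omega(t,z)=f(t\omega,z)$, which belongs to $\cF$, and $\kappa_\omega=\sum_{k\le j}\kappa_k\omega_k^2$. At the two points $x=(\pm t_z\omega,z)$,
\[
\sum_{k\le j}x_k\partial_kf(x)=\pm t_z(\partial_tf_\omega)(\pm t_z,z),\qquad
g(x)=g(0)e^{-\kappa_\omega q}\exp\Big\{-\sum_{k>j}(\kappa_k-\kappa_\omega)x_k^2\Big\},
\]
where the second identity uses $t_z^2=q-|z|^2$. Averaging the contributions of $\omega$ and $-\omega$ gives
\[
s_j=\frac{g(0)}4\int e^{-\kappa_\omega q}\int_{|z|^2<q}\{(\partial_tf_\omega)(t_z,z)-(\partial_tf_\omega)(-t_z,z)\}\psi_\omega(z)\dd z\dd\omega,
\]
with
\[
\psi_\omega(z)=(q-|z|^2)^{(j-1)/2}\exp\Big\{-\sum_{k>j}(\kappa_k-\kappa_\omega)x_k^2\Big\}.
\]
The ordering of the $\lambda_k$ gives $\kappa_\omega\le\kappa_j\le\kappa_k$ for $k>j$. Therefore $\psi_\omega$ is bounded, even and log-concave. By Lemma~\ref{lem:anderson}, the inner integral is nonpositive for every $\omega$.
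\end{proof}

The next lemma needs neither log-concavity nor an ordering of the $\lambda_k$. For a continuously differentiable $f:\R^K\to\R$ and $\beta\in[0,\infty)^K$, define
\[
H(a)=E\{f(X)\mid Q\le a\},\qquad
J_\beta(a)=\int_0^a\sum_{k=1}^K\beta_ke^{-\kappa_k(a-q)}\langle x_k\partial_kf\rangle(q)\dd q .
\]
We write $J$ for $J_\beta$ with $\beta=(1,\ldots,1)$. The function $H$ is continuously differentiable on $(0,\infty)$, and
\begin{equation}\label{eq:Hprime}
F(a)H'(a)=\langle f-H(a)\rangle(a).
\end{equation}

\begin{lemma}\label{lem:compare}
Suppose that $J(a)\le0$ for all $a>0$. Then $H$ is nonincreasing, and for all $a>0$ and $\beta\in[0,\infty)^K$,
\begin{equation}\label{eq:beta}
2\sum_{k=1}^K\beta_k\big\langle x_k^2\{f-H(a)\}\big\rangle(a)\le J_\beta(a).
\end{equation}
In particular, $2aF(a)H'(a)\le J(a)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Fix $a$ and $k$, and put $f_a=f-H(a)$. The function $g_k(x)=g(x)e^{-\kappa_k(a-|x|^2)}$ does not depend on $x_k$, and it equals $g$ on the sphere $|x|^2=a$. Hence $\partial_k(x_kf_ag_k)=(f_a+x_k\partial_kf)g_k$. The divergence theorem on the ball $|x|^2\le a$, whose outward unit normal is $x/a^{1/2}$, gives
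\[
2\langle x_k^2f_a\rangle(a)=\int_0^ae^{-\kappa_k(a-q)}\{\langle f_a\rangle(q)+\langle x_k\partial_kf\rangle(q)\}\dd q .
\]
Now $\langle f_a\rangle(q)$ is the derivative in $q$ of $F(q)\{H(q)-H(a)\}$, which vanishes at $q=a$ and as $q\downarrow0$. Integrating this term by parts, multiplying by $\beta_k$ and summing over $k$, we obtain
\begin{equation}\label{eq:identity}
2\sum_{k=1}^K\beta_k\langle x_k^2f_a\rangle(a)=\int_0^a\Big\{\sum_{k=1}^K\beta_k\kappa_ke^{-\kappa_k(a-q)}\Big\}F(q)\{H(a)-H(q)\}\dd q+J_\beta(a).
\end{equation}

First take $\beta=(1,\ldots,1)$. By \eqref{eq:Hprime}, the left-hand side of \eqref{eq:identity} is $2aF(a)H'(a)$. Put $\bar\kappa=\sum_k\kappa_k$. Since $J(a)\le0$ and $F(q)\le F(a)$,
\[
H'(a)\le\frac{\bar\kappa}2\sup_{0<q\le a}\{H(a)-H(q)\},
\]
where the supremum is nonnegative. On any interval $(0,a_0]$, the function $H$ is bounded, so this inequality shows that $u=\max(H',0)$ is bounded there too. The same inequality gives
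\[
u(a)\le\frac{\bar\kappa}2\int_0^au(q)\dd q\qquad(0<a\le a_0).
\]
By Gronwall's inequality, $u=0$, so $H$ is nonincreasing. The integral in \eqref{eq:identity} is therefore nonpositive for every $\beta\in[0,\infty)^K$, which proves \eqref{eq:beta}.
\end{proof}

Suppose now that $f\in\cF$ and that both $\lambda_k$ and $\beta_k$ are nonincreasing in $k$. For $q\le a$, the numbers $c_k=\beta_ke^{-\kappa_k(a-q)}$ are then nonincreasing in $k$. Lemma~\ref{lem:shell} yields
\begin{equation}\label{eq:J}
J_\beta(a)\le\beta_K\int_0^ae^{-\kappa_K(a-q)}\langle x^{\T}\nabla f\rangle(q)\dd q\le0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:gauss}}

\begin{proof}
Write $W$ as a linear function of a standard normal vector, and rotate that vector to diagonalize the quadratic form. If the form vanishes, there is nothing to prove. Otherwise,
\[
W=\Gamma_1\eta+\Gamma_0\zeta,\qquad W^{\T}AW=\sum_{k=1}^K\lambda_k\eta_k^2=Q,\qquad\lambda_1\ge\cdots\ge\lambda_K>0,
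\]
where $\eta$ and $\zeta$ are independent standard normal vectors and $\zeta$ may be absent. Let $\varphi(y)=\pr(\Gamma_1y+\Gamma_0\zeta\in\cC)$. Then $\pr(W\in\cC\mid Q\le a)=E\{\varphi(\eta)\mid Q\le a\}$. The function $\varphi$ is even, and it is log-concave by Pr\'ekopa's theorem.

Let $\varphi_\varepsilon$ be the convolution of $\varphi$ with the $\mathcal N(0,\varepsilon I_K)$ density. By Pr\'ekopa's theorem again, $\varphi_\varepsilon\in\cF$. Define $f\in\cF$ by $f(X)=\varphi_\varepsilon(\eta)$. By \eqref{eq:J}, $J\le0$, so Lemma~\ref{lem:compare} shows that $E\{\varphi_\varepsilon(\eta)\mid Q\le a\}$ is nonincreasing in $a$. As $\varepsilon\to0$, $\varphi_\varepsilon\to\varphi$ almost everywhere, with $0\le\varphi_\varepsilon\le1$. Dominated convergence proves the result for finite $a'$. Letting $a'\to\infty$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

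\begin{proof}
For (i), apply Theorem~\ref{thm:gauss} to $W=(T^{\T},D^{\T})^{\T}$, the set $\cC\times\R^K$ and the quadratic form $D^{\T}AD$.

For (ii), arrange the $\lambda_k$ in \eqref{eq:rep} in nonincreasing order. Since $A>0$ and $0<R^2<1$, we can write $T=\sigma\epsilon+b^{\T}X$, where $\sigma>0$, $b\ne0$ and $\epsilon$ is standard normal and independent of $X$. The probability in (ii) is $H_t(a)=E\{f_t(X)\mid Q\le a\}$, where
\[
f_t(x)=\Phi\{(t-b^{\T}x)/\sigma\}-\Phi\{(-t-b^{\T}x)/\sigma\}
\]
belongs to $\cF$. With $y=b^{\T}x$,
\[
x^{\T}\nabla f_t(x)=(y/\sigma)\big[\phi\{(t+y)/\sigma\}-\phi\{(t-y)/\sigma\}\big],
\]
which is negative whenever $y\ne0$. Thus $\langle x^{\T}\nabla f_t\rangle(q)<0$ for all $q>0$, and \eqref{eq:J} gives $J(a)<0$. By Lemma~\ref{lem:compare}, $H_t'(a)<0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:candidate}}

\begin{proof}
Fix a symmetric convex $\cC$ and let $H(a)=\pr(T\in\cC\mid Q\le a)$. Let $(T_l,Q_l)$, $l=1,\ldots,L$, be independent copies of $(T,Q)$. The $Q_l$ are almost surely distinct. By Condition~\ref{cond:clt} and the continuous mapping theorem, the asymptotic distribution under $\mathcal S(A,m,L)$ is that of a $T_l$ chosen uniformly among those with the $m$ smallest $Q_l$.

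Let $G$ be the $m$th smallest of $Q_2,\ldots,Q_L$. The first draw is a candidate exactly when $Q_1<G$. By symmetry, the chosen $T_l$ lies in $\cC$ with probability
\[
(L/m)\pr(T_1\in\cC,\ Q_1<G)=(L/m)E\{F(G)H(G)\}=E[H\{F^{-1}(U_{m,L})\}],
\]
where $U_{m,L}\sim\mathrm{Beta}(m+1,L-m)$. The last equality holds because $F(G)\sim\mathrm{Beta}(m,L-m)$. The variable $U_{m,L}$ is distributed as the $(m+1)$th smallest of $L$ independent uniform variables. It is therefore stochastically increasing in $m$ and decreasing in $L$. By Theorem~\ref{thm:threshold}(i), $H\circ F^{-1}$ is nonincreasing, and the result follows.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:weights} and Corollary~\ref{cor:mahalanobis}}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
By commutativity, \eqref{eq:rep} holds for both designs with the same $\eta$, $\xi$ and $B$. Put $\beta_k=\log(\lambda_k'/\lambda_k)\ge0$ and $\lambda_k(s)=\lambda_ke^{s\beta_k}$. For a continuously differentiable $\varphi$, define
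\[
h(s)=E\Big\{\varphi(\eta)\ \Big|\ \sum_{k=1}^K\lambda_k(s)\eta_k^2\le a\Big\}.
\]

Fix $s_0\in[0,1]$. We use the notation of Section~\ref{sec:prelim} with the weights $\lambda_k(s_0)$ and with $f(X)=\varphi(\eta)$. The conditioning event at $s$ is $\sum_ke^{(s-s_0)\beta_k}X_k^2\le a$. At $s=s_0$ this is the ball $|X|^2\le a$, and its radius in the direction of a boundary point $x$ has derivative $-\sum_k\beta_kx_k^2/(2a^{1/2})$ in $s$. Differentiating the numerator and denominator of $h$ in polar coordinates gives
\[
F(a)h'(s_0)=-\sum_{k=1}^K\beta_k\big\langle x_k^2\{f-H(a)\}\big\rangle(a).
\]
By Lemma~\ref{lem:compare}, $h'(s_0)\ge0$ provided that $J\le0$ on $(0,\infty)$ and $J_\beta(a)\le0$. If these conditions hold for every $s_0\in[0,1]$, then $h(1)\ge h(0)$.

For (ii), condition \eqref{eq:order} makes both $\beta_k$ and $\lambda_k(s_0)$ nonincreasing in $k$. By \eqref{eq:J}, $h(1)\ge h(0)$ for every $\varphi\in\cF$. The smoothing argument in the proof of Theorem~\ref{thm:gauss} extends this to $\varphi(y)=\pr(\xi+By\in\cC)$.

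For (i), condition on $\xi$. Under both designs, the law of $\eta$ is invariant under sign changes of its coordinates. We may therefore replace $\rho(\xi+By)$ by its average $\bar\rho(y)$ over the $2^K$ sign changes of $y$. This average is convex and even in each coordinate. Convolution with a smooth, compactly supported, radial probability density preserves both properties and approximates $\bar\rho$ uniformly on bounded sets. Both acceptance regions are bounded, so we may assume that $\bar\rho$ is smooth.

For $\varphi=-\bar\rho$, we then have $x_k\partial_kf(x)\le0$ for all $x$ and $k$. Hence $J\le0$ and $J_\beta\le0$, whatever the order of the weights, and so $h(1)\ge h(0)$. Integrating over $\xi$ proves (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mahalanobis}]
The Mahalanobis scheme is $\cD(\lambda_{\min}V^{-1},a)$, whose eigenvalues all equal $\lambda_{\min}$. Take it as the looser design in Theorem~\ref{thm:weights}(ii), and arrange the eigenvalues of $V^{1/2}AV^{1/2}$ in nonincreasing order.
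\end{proof}

\subsection{Proof of Theorem~\ref{thm:ci}}

\begin{proof}
We use $f_t$ and $H_t$ from the proof of Theorem~\ref{thm:threshold}, with $H_t(\infty)=\pr(|T|\le t)$. The function $H_t(a)$ is continuous in $(t,a)$, strictly increasing in $t$ and strictly decreasing in $a$. Hence $r(a)$, the solution in $t$ of $H_t(a)=1-\varsigma$, is continuous and strictly increasing. The limiting coverage of $I(a^*)$ is $H_{r(a^*)}(a)$, which proves (i).

Under $\cD(A,a)$, the law of $\{M^{1/2}(\hat\tau-\tau),\hat Q\}$ converges to that of $(T,Q)$ given $Q\le a$. Since $T$ has a continuous distribution given $X$, the event $|T|=r(Q)$ has probability zero. The limiting coverage of $I(\hat Q)$ is therefore
\[
\frac1{F(a)}\int_0^a\langle f_{r(q)}\rangle(q)\dd q .
\]
By \eqref{eq:Hprime} and Theorem~\ref{thm:threshold}(ii), $\langle f_t\rangle(q)<H_t(q)F'(q)$ for all $t,q>0$. Taking $t=r(q)$ shows that the integrand is strictly less than $(1-\varsigma)F'(q)$. This proves (ii).
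\end{proof}

\subsection{Proof of Proposition~\ref{prop:convex}}

\begin{proof}
Choose $c>0$ such that $\var\{D_1\mid D_1^2\le c^2(1-\delta)\}>1-\delta$. Then choose an integer $n\ge2$ such that $c^2(1+\delta)/n<\delta$. Let $K=n+m$, partition $D=(D_1,U^{\T},Y^{\T})^{\T}$ with $U\in\R^{n-1}$ and $Y\in\R^m$, and define
\[
Q_1=(D_1^2+|U|^2)/c^2,\qquad Q_2=(m^{1/2}|U|^2+|Y|^2)/m .
\]
All conditional means of $D_1$ below vanish by symmetry. We show that both inequalities hold for large $m$.

First let $a=1+\delta$. Since $Q_2\to1$ in probability as $m\to\infty$,
\[
E(D_1^2\mid Q_1\le a,\ Q_2\le a)\to E(D_1^2\mid Q_1\le a).
\]
The first $n$ coordinates are exchangeable given $Q_1\le a$, so the limit is at most $c^2a/n<\delta$.

Next let $a=1-\delta$ and $\theta=(1-a)/(4a)$. Let $\Psi_m$ be the $\chi_m^2$ distribution function. The logarithmic derivative of the $\chi^2_m$ density at $x$ is $(m-2)/(2x)-1/2$, which is at least $\theta$ on $(0,ma]$ for large $m$. Shifting the variable of integration gives
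\[
\Psi_m(ma-s')\le e^{-\theta(s'-s)}\Psi_m(ma-s)\qquad(0\le s\le s'),
\]
so $e^{\theta s}\Psi_m(ma-s)$ is nonincreasing in $s\ge0$.

Given $Q_2\le a$, the density of $U$ is proportional to $e^{-|u|^2/2}\Psi_m(ma-m^{1/2}|u|^2)$. It is therefore the $\mathcal N\{0,(1+2\theta m^{1/2})^{-1}I_{n-1}\}$ density multiplied by a nonincreasing function of $|u|$. By Chebyshev's association inequality,
\[
E(|U|^2\mid Q_2\le a)\le(n-1)/(1+2\theta m^{1/2})\to0 .
\]
Given $Q_2\le a$, the variable $D_1$ remains standard normal and independent of $U$. Hence
\[
E(D_1^2\mid Q_1\le a,\ Q_2\le a)\to E(D_1^2\mid D_1^2\le c^2a)>1-\delta,
\]
which completes the proof.
\end{proof}

\end{document}
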